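# Optimal State-Space Reduction Is Symmetry Reduction for Pedigrees without Inbreeding

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden Markov model (HMM) of a pedigree with $n$ meioses has $2^n$ states. These can be merged along the orbits of a group of hypercube isometries or, more generally, along any partition that preserves the Markov property and the emission probabilities. Browning and Browning asked whether the second method can beat the first. An existing argument that it never can is incorrect: we give pedigrees with selfing in which it wins by an exponential factor.

We prove that the two methods agree for every pedigree without inbreeding, with arbitrary marriage loops and any set of genotyped individuals. The proof identifies the optimal states with the isomorphism classes of an explicit signed table. For these pedigrees, a canonical name for the optimal state of an inheritance vector, and generators for all the isometries, can be computed in polynomial time. The exact likelihood of $m$ sites then takes $mk\cdot\mathrm{poly}(n)$ arithmetic operations, where $k$ is the optimal number of states. In contrast, computing a single transition probability of the optimal chain is #P-hard, even without inbreeding.

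## 1 Introduction

**Motivation.** Exact linkage analysis runs the forward-backward algorithm over all inheritance vectors of a pedigree [15], and their number limits the size of the families that can be analyzed. The standard reductions exchange the two alleles of a founder [14], exchange the members of a founder couple [7], or permute the meioses along a chain [5, 6]. All of these are symmetries. One would like a complete list of the symmetries, and one would like to know whether anything remains to be merged once they have been used.

**The Problem Summary.** The maximum ensemble problem asks for the coarsest partition of the inheritance vectors that preserves the Markov property and the emission probabilities. The maximum isometry group problem asks for all isometries of the hypercube that preserve the emission probabilities. We ask whether the orbits of that group form that partition, and whether the partition can be used without listing $2^n$ vectors.

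**Literature Review.** Donnelly [5] found the symmetries of several two-person relationships by hand. Browning and Browning [3] gave a general search for the maximal isometry group and, as reported in [12], left open whether other reductions can do better.

Kirkpatrick and Kirkpatrick [12], whose formulation we follow, approached the optimal partition by refinement on the whole hypercube, with a stated running time of $O(n4^n)$. This partition was then used to study identifiability [11]. They asked for the complexity of the maximum ensemble problem, of finding all isometries, and of computing the reduced transition probabilities.

They also stated that every partition with the Markov property is the orbit partition of an isometry group [12, Theorem 1], and deduced that the two problems are equivalent. Their proof uses the translation that exchanges two points of a cell, but this translation need not preserve the other cells. For example, partition the square by Hamming weight. The translation exchanging $01$ and $10$ also exchanges $00$ and $11$. Hypercubes do have Markov partitions that are not orbit partitions; see Krotov [13], and see [1] for the corresponding question on general graphs. Any proof of equivalence must therefore use the structure of pedigrees.

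**Our Contribution.** We work with unphased genotypes and a recombination fraction common to all meioses, as in [12].

1. With selfing, the equivalence fails. There are pedigrees with $8t$ meioses, $14^t$ optimal states and $16^t$ orbits (Theorem 2).
2. Without inbreeding, the equivalence holds, and both partitions have an explicit description (Theorem 12). This is the main result.
3. Without inbreeding, canonical names for the optimal states and generators of the group are computable in polynomial time. The likelihood costs polynomially many operations per optimal state and site (Theorem 13).
4. A single reduced transition probability is #P-hard to compute, even without inbreeding (Theorem 14).

We do not decide the equivalence for inbred pedigrees without selfing.

## 2 Problem Description

A pedigree is a finite acyclic directed multigraph whose $n$ edges, the meioses, run from parent to child. An individual has two incoming edges, or has none and is a founder. *Selfing* means that both edges come from one parent. We discard isolated individuals. The set $I$ consists of the *typed* (genotyped) individuals. Every individual counts as its own ancestor and its own descendant.

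The pedigree is *non-inbred* if there is at most one directed path between any two individuals. This permits marriage loops, half-siblings, overlapping generations and typed ancestors.

An inheritance vector $x\in\mathcal H_n=\{\pm1\}^n$ records which parental allele each meiosis transmits. We write $x^e$ for $x$ with bit $e$ flipped.

### 2.1 Markov Property

Let $A_d$ be the distance-$d$ matrix of the hypercube, and let $A=A_1$. For a recombination fraction $0<\theta<1/2$, the transition matrix is $Q_\theta=\sum_d\theta^d(1-\theta)^{n-d}A_d$. The identity

$$AA_d=(d+1)A_{d+1}+(n-d+1)A_{d-1}\tag{1}$$

shows that each $A_d$, and hence $Q_\theta$, is a polynomial in $A$. Conversely, $A$ is a polynomial in $Q_\theta$, because the eigenvalues $(1-2\theta)^j$ are distinct. A partition therefore has the Markov property exactly when it is *equitable*: any two points of one cell have equally many neighbors in each cell.

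### 2.2 Emission Property

Founder alleles receive independent types from a fixed distribution with at least two possible values. We observe the unordered genotypes of $I$. Two vectors are *emission-equivalent* if they give this observation the same law. For nonempty $J\subseteq I$, let $K_J(x)$ be the number of founder alleles carried by every member of $J$.

**Lemma 1.** *In a non-inbred pedigree, $x$ and $y$ are emission-equivalent if and only if $K_J(x)=K_J(y)$ for all $J$.*

*Proof.* By inclusion-exclusion, the numbers $K_J$ are equivalent to the multiset of nonempty sets $C\subseteq I$ of carriers of the founder alleles. Nobody carries a founder allele twice, so this multiset determines the law.

Conversely, fix an allele type of frequency $\varphi\in(0,1)$. Its counts in the typed individuals have generating function $\prod_C(1-\varphi+\varphi\prod_{i\in C}z_i)$. The factors are irreducible, so the law determines the multiset. ∎

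### 2.3 The State-Space Reduction Problem

The finest common coarsening of two equitable partitions is equitable. Hence there is a unique coarsest equitable partition refining emission equivalence. We call its cells *ensembles* and write $x\sim y$ when $x$ and $y$ lie in one ensemble.

Let $G$ be the group of isometries $T$ of $\mathcal H_n$ such that $Tx$ is emission-equivalent to $x$ for all $x$. The orbits of $G$ form an equitable partition, so $Tx\sim x$. The question is whether every ensemble is a single orbit.

A function or property of $x$ is *visible* if it is constant on ensembles. A quantity $\psi(x,e)$ is *readable* if it is determined by the ensembles of $x$ and $x^e$. We use three consequences of equitability.

* **(R1)** The number of points of a given ensemble at a given distance from $x$ is visible, by (1). So is the distance from $x$ to a union of ensembles. If $x\sim y$, every walk from $x$ is matched by a walk from $y$ through the same ensembles.
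* **(R2)** The increment of a visible function is readable. If $\psi$ is readable, then $\sum_e\psi(x,e)$ is visible.
* **(R3)** If membership in a set of edges is readable, then the partition is equitable for the flips in that set alone. Rule (R1) applies to those flips, and averaging over those bits preserves visibility.

### 2.4 An Example with Selfing

**Theorem 2.** *For every $t\ge1$ there is a pedigree with selfing that has $8t$ meioses, $14^t$ ensembles and $16^t$ orbits of $G$.*

*Proof.* A founder has two selfed offspring, $U$ and $V$, and these have a child $C$. The individual $B$ is a child of $C$ and a second founder. Let $I=\{U,V,B\}$.

Call $U$ *split* if it carries two different founder alleles, and likewise for $V$. Name the alleles of the first founder $\pm1$. Let $\alpha$ and $\omega$ be the alleles that $U$ and $V$ transmit to $C$, and put $\varepsilon=\alpha\omega$. Let $r$ be the bit of the meiosis from $C$ to $B$. The two split indicators, $r$ and $\varepsilon$ divide $\mathcal H_8$ into 16 cells.

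The following isometries lie in $G$, and together they are transitive on each cell:

* exchange the two bits entering $U$ and negate the bit leaving it, or do the same at $V$;
* negate all bits leaving one founder.

The two bits entering $U$ both change whether $U$ is split, and exactly one of them changes $\varepsilon$. The bit leaving $U$ changes $\varepsilon$ exactly when $U$ is split. The same holds for $V$. When both are split, the emission law does not depend on $\varepsilon$. We may therefore forget $\varepsilon$ in that case, and we obtain an equitable partition with 14 cells that refines emission equivalence.

These cells are the ensembles. The emission law shows who is split. If neither is split, it shows $\varepsilon$, and when $\varepsilon=-1$ it also shows $r$. Comparing distances to these last two cells makes $r$ visible everywhere. If exactly one of $U,V$ is split, the law shows $\varepsilon$ when $r$ selects that individual. The flip of $r$ is readable, so $\varepsilon$ is visible for the other value of $r$ as well.

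Now let $T\in G$. Its permutation of the coordinates preserves readable quantities. It therefore preserves the pair of bits entering $U$, the pair entering $V$, and $r$. Among the other three bits, only the bit leaving $U$ changes the ensemble when $U$ alone is split. So that coordinate is preserved too, as is the one leaving $V$.

Hence $\alpha\circ T=\sigma\alpha$ and $\omega\circ T=\sigma'\omega$, where the sign $\sigma$ depends only on the three bits at $U$, and $\sigma'$ only on those at $V$. We have $\sigma\sigma'=1$ whenever $V$ is not split, so $\sigma$ is constant. Likewise $\sigma'$ is constant, and $T$ preserves $\varepsilon$ everywhere. There are thus 16 orbits.

For $t$ disjoint copies, the product partition is equitable, and both arguments apply to each copy. ∎

## 3 Inheritance Tables

From now on the pedigree is non-inbred. Let $D(v)$ be the set of typed descendants of $v$. For an edge $e$ entering $v$, put $D(e)=D(v)$. The *branches* of $v$ are the edges $e$ leaving $v$ with $D(e)\ne\emptyset$. Their sets $D(e)$ form the *branch partition* of $D(v)\setminus\{v\}$.

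**Lines.** We use the paths of Wright [18]. A *meeting point* of $J\subseteq I$ is a common ancestor of $J$ with no other common ancestor among its descendants. Each meeting point $v$ of a pair $P$ gives a *line* $L$, made of the paths from $v$ to the members of $P$. The edges of $L$ that do not leave $v$ are its *pointers*. A pointer is *true* if it transmits the allele received from the direction of $v$. Let $\mu_L(x)$ indicate that all pointers are true.

If one member of $P$ is an ancestor of the other, we call $P$ *lineal*. It then has one line, and we put $t_L=1$. Otherwise $P$ is *collateral*. The two edges of $L$ leaving $v$ are then its *top edges*, and $t_L(x)$ is the product of their bits. Two lineages that reach one founder allele first merge at a meeting point, so

$$K_P=\sum_L\mu_L\,\frac{1+t_L}{2}.\tag{2}$$

No meeting point of $P$ is an ancestor of another. Hence a top edge of one line of $P$ lies on no other line of $P$.

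**Heads and tokens.** A *junction* is an individual who is typed or has at least two branches. A *head* is a junction with no other junction among its ancestors. If a head has at least two branches, these edges are *markers*. All other edges are *columns*. Negating all markers of a head exchanges the roles of its two alleles, so this operation lies in $G$.

Fix an order on $I$. At an untyped head, the branch leading to its least typed descendant is the *reference*, and every other branch $a$ is a *token*. The *label* of $a$ consists of the branch partition and $D(a)$. The token is *marked* if its bit differs from the reference bit. A typed head $F$ instead receives one dummy token $a$, labeled $F$, with $D(a)=\{F\}$. We identify each head with its set of tokens.

**The table.** Let $a$ be a token of $F$, and let $e$ be a column. If $e$ is a branch of a proper descendant of $F$, put $M_{ae}(x)=1$ when $e$ transmits the allele received from the direction of $F$, and $M_{ae}(x)=-1$ when it does not. In all other cases put $M_{ae}=0$.

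The *halves* of $e$ are the sets $e^\pm=\{a:M_{ae}=\pm1\}$, and their union is its *support*. Flipping $e$ exchanges its halves. A column with two nonempty halves is a *fork*, and a column with exactly one is a *gate*. A nonempty half of $e$ is either a head or the support of the next fork above $e$ in that direction.

Let $\Pi(a)$ be the set of pairs with one member in $D(a)$ and one in $D(F)\setminus D(a)$. For $a$ in the support of $e$, let $\kappa(a,e)$ consist of the label of $a$ and the nonempty set of pairs in $\Pi(a)$ that have exactly one member in $D(e)$. These are the pairs whose line from $F$ contains $e$.

The value $\kappa(a,e)$ determines $D(e)$, with one exception. If $F$ is untyped with branch partition $\{J,J'\}$, it does not distinguish $D(e)=J$ from $D(e)=J'$.

The *type* of a column $e$ does not depend on $x$. It consists of:

* the unordered pair of multisets $\{\kappa(a,e):a\in e^+\}$ and $\{\kappa(a,e):a\in e^-\}$;
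* the collateral pairs for which $e$ is a top edge;
* the lineal pairs for which $e$ is a pointer.

The *table* of $x$ is the matrix $M(x)$, together with the marks and the products $x_ex_f$ of markers at each typed head. An *isomorphism* of tables is a pair of bijections, of tokens and of columns, that preserves heads, labels, marks, types and entries. The products at each typed head must also agree.

For half first cousins, the table has one token and two gates of equal type. This gives $2\cdot3=6$ isomorphism classes, the six states found in [12]. For full first cousins, it has two tokens and two forks of equal type. There are four classes in which the forks agree and three in which they disagree.

**Lemma 3.** *If the tables of $x$ and $y$ are isomorphic, then $y=Tx$ for some $T\in G$.*

*Proof.* We first show that isomorphic tables give equal values of $K_J$. We have $K_{\{i\}}=2$, so let $|J|\ge2$.

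The descendants of a head $F$ form a tree. For a pair $P\subseteq D(F)$, let $\chi_{F,P}$ be the term of (2) for the line of $P$ in this tree. Let $r_{F,P}$ be the number of heads among the ancestors of the meeting point of that line.

The number $K_J$ counts the meeting points $v$ of $J$ such that all of $J$ carry one allele of $v$. If $F$ is a head among the ancestors of $v$, this condition says that $\chi_{F,P}=1$ for all pairs $P\subseteq J$. The number of such heads is $\min_Pr_{F,P}$. Therefore

$$K_J=\sum_{F:\,J\subseteq D(F)}\frac{\prod_{P\subseteq J}\chi_{F,P}}{\min_{P\subseteq J}r_{F,P}}.$$

An isomorphism preserves $\kappa$, because within a column $\kappa(a,e)$ depends only on the label of $a$ and is listed in the type. The values of $\kappa$ show which columns lie on the line of $P$, and the types show which of these are top edges or pointers. So $\chi_{F,P}$ is preserved.

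If the meeting point is $F$, then $r_{F,P}=1$. If $P$ is lineal, then $r_{F,P}$ depends only on $P$. In the remaining case it is the number of heads in the support of a top edge. So $r_{F,P}$ is preserved, and hence so is $K_J$.

Now permute the columns and heads as the isomorphism does, matching markers by their sets $D$. Choose signs so that the resulting isometry $T$ sends $x$ to $y$. For every $z$, the same bijections are an isomorphism from the table of $z$ to the table of $Tz$. By Lemma 1, $T\in G$. ∎

## 4 Reading the Table

It remains to recover the table, up to isomorphism, from the ensemble. We first learn to recognize the markers. We then use them to select sets of tokens and inspect those sets.

**Lemma 4.**

*(a) For a collateral pair $P$, the sum $\sum_Lt_L$ over its lines is visible. Hence it is readable whether $e$ is a top edge for $P$ and, if so, the value $t_P(x,e)$ of $t_L$ on its line. For a lineal pair, it is readable whether $e$ is a pointer.*

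*(b) It is readable whether $e$ is a marker. For a marker at $F$, the following are readable: whether $F$ is typed and, if so, its name; the branch partition; and the unordered division of $D(F)\setminus\{F\}$ into $D(e)$ and the rest. The products of two markers at a typed head are visible.*

*Proof.* (a) By (R1), the polynomial $Z_x(s)=\sum_zK_P(z)s^{\operatorname{dist}(x,z)}$ is visible. Suppose that $L$ has $\ell_L$ pointers, of which $d_L$ are false at $x$. Its contribution to $Z_x$ is $s^{d_L}(1+s)^{n-\ell_L-2}$, multiplied by $1+s^2$ if $t_L=1$ and by $2s$ otherwise. Thus

$$Z_x(s)\equiv\sum_{L:\,t_L=1}s^{d_L}(1+s)^{n-\ell_L}\pmod 2 .$$

Let $Y$ be the set of $x$ with $Z_x\equiv0 \pmod 2$, and let $c$ be the number of lines. Flipping any of the $2c$ top edges at a point of $Y$ leads out of $Y$.

Let $Y_0$ be the union of those connected components of $Y$ on which $K_P=0$ and every point has exactly $2c$ neighbors outside $Y$. Membership in $Y_0$ is visible, by (R1). Such a component contains all settings of the bits other than the top edges, so $K_P=0$ forces every $t_L$ to be $-1$. Conversely, a point with every $t_L=-1$ lies in $Y_0$. The distance to $Y_0$ therefore counts the lines with $t_L=1$.

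For a lineal pair, the distance to $\{K_P=1\}$ counts the false pointers.

(b) Let $P=\{i,j\}$ be collateral, and let $l\in I\setminus\{i\}$. Sum over the edges $e$ that are top edges for $P$ but not for $\{i,l\}$, to obtain the visible function

$$\sum_e t_P(x,e)\,\bigl(K_{\{i,l\}}(x^e)-K_{\{i,l\}}(x)\bigr)^2 .$$

The difference involves only lines of $\{i,l\}$ on which $e$ is a pointer. All ancestors of $i$ on such a line lie on its path to $i$. So the line passes through only one meeting point of $P$, and $e$ is its only top edge for $P$. The squared difference is thus independent of the top bits for $P$. Averaging over the other bits gives a visible function $\sum_Lc_{L,l}\,t_L$ with constants $c_{L,l}\ge0$.

If $c_{L,l}>0$, the meeting point of $L$ has a junction strictly above it. Conversely, suppose there is such a junction. Take $l$ to be that junction if it is typed, and otherwise a typed descendant through a branch not leading to $i$. Then $c_{L,l}>0$. So the markers are the top edges whose flips change none of these functions, and this is readable.

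If the meeting point of $L$ is a typed head $F$, then $K_{\{i,j,F\}}=\mu_L(1+t_L)/2$. The same averaging makes $t_L$ visible, and its increments identify the markers of $F$.

The pairs for which a marker $e$ is a top edge show its division. Given $P$ and a division, sum $t_P(x,f)$ over the markers $f$ that have this division and are top edges for $P$. The increment at $e$ shows how many of the two top edges of its line have this division. As $P$ varies, we read the divisions of all branches of $F$. Their common refinement is the branch partition. ∎

**Configurations.** We now write $(x,S)$ for a *configuration*. Here $S$ is the set of marked tokens, and $x$ holds the column bits. It also holds the marker bits of typed heads, which stay fixed. Dummy tokens may be marked too. Two configurations are equivalent if their vectors are equivalent and they mark the same dummy tokens. We keep the notation $\sim$ and the words visible and readable. A property of a set $W$ is visible if it depends only on the class of $(x,W)$.

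By Lemma 4, this equivalence is equitable for column flips and, separately, for toggles of tokens. Indeed, at an untyped head with two branches, either marker performs the toggle. At one with more branches, the reference is recognizable and can be left alone. The label of a toggled token is readable, and $t_P$ shows whether it is being marked or unmarked. In particular, $|S|$ and the labels in $S$ are visible.

Rule (R1) for toggles now says that the class of $(x,S)$ determines how many sets $W$ of each class lie at each distance from $S$. We call a passage from $S$ to such a $W$ a *jump*. Since sizes are visible, we may sum a visible function over the subsets of $S$, over its supersets, or over all sets.

Put $\xi_e(S)=\sum_{a\in S}M_{ae}$. Let $h_\tau(S)$ be the sum of $\xi_e(S)$ over the columns of type $\tau$.

**Lemma 5.** *For each type $\tau$, the multiset of pairs $(|S\cap e^+|,|S\cap e^-|)$ over columns of type $\tau$ is visible, and so is $h_\tau(S)$. At $(x,\{a\})$, the entry $M_{ae}$ is readable, as is the type of $e$ when the entry is nonzero. Being a head is visible.*

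*Proof.* Let $a$ belong to $F$. For $P\in\Pi(a)$, let $L$ be its line from $F$. At $(x,\{a\})$ the function $\mu_L$ is visible: it equals $K_P$ for a dummy token, and $K_P(x,\emptyset)-K_P(x,\{a\})$ otherwise. The number of false pointers of $L$ is its distance, by column flips, to $\{\mu_L=1\}$, so that number is visible too. Its increments, over all $P$, show $M_{ae}$ and $\kappa(a,e)$.

For each value $\kappa_0$, sum $M_{ae}$ over the columns with $\kappa(a,e)=\kappa_0$, and then over the singletons in $S$. The increments of the result show that $\xi_e(S)$ is readable, separately for each value of $\kappa$. The same holds with the set of all tokens in place of $S$.

At $(x,\{a,b\})$ we can therefore count the columns with $M_{ae}=M_{be}=1$ and a given multiset $\{\kappa(a,e),\kappa(b,e)\}$. Sum this count over $b\ne a$. At $(x,\{a\})$, the increment under a flip of $e$ shows the values of $\kappa$ on the half containing $a$. The sum over all tokens then gives the values on the other half. With Lemma 4(a), this shows the type of $e$. Summing over columns and singletons makes $h_\tau$ visible.

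The increments of $h_\tau$ give the nonzero values $\xi_e(S)$ for type $\tau$, and the number of zero values follows by subtraction. With $e$ ranging over type $\tau$, the following expression is therefore visible:

$$\sum_{W\subseteq S}u^{|W|}(1-u)^{|S\setminus W|}\sum_e\lambda^{\xi_e(W)}
=\sum_e(1-u+u\lambda)^{|S\cap e^+|}\,(1-u+u/\lambda)^{|S\cap e^-|}.$$

The two bases have Jacobian $u(\lambda-1)^2/\lambda^2$ in $(u,\lambda)$, so they are algebraically independent. This gives the multiset.

Finally, let $a$ and $b$ have the same branch partition and $D(a)\ne D(b)$. Take $P$ with one member in each of these sets. The two tokens belong to one head exactly when $t_P(\cdot,a)=1$ at $(x,\{a,b\})$. The labels give the size of a head, so being a head is visible. ∎

The next argument is in the style of Kelly's counting in graph reconstruction [10].

**Lemma 6.** *Let $\mathcal B$ be a collection of disjoint sets in which membership is visible. The class of $(x,S)$ determines the multiset, over $B\in\mathcal B$, of the pairs of classes of $(x,B)$ and $(x,S\cap B)$.*

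*Proof.* By jumps, we know the classes of all nonempty subsets of $S$ that lie in a member of $\mathcal B$, with multiplicity. A largest such subset has the form $S\cap B$. Its class determines the class of $B$ and the classes of its own subsets. Remove the latter from the multiset and repeat. The classes of all members of $\mathcal B$ are also known, so those of the members that miss $S$ follow by subtraction. ∎

## 5 Equivalence

### 5.1 Units and Trees

The main difficulty is that a column need not reveal on which side of a relationship it lies. Call a column $e$ with nonempty support *two-sided* if all heads in its support are untyped with the same branch partition $\{J,J'\}$, and $D(e)$ is $J$ or $J'$. We then call $D(e)$ its *side*. Other columns with nonempty support are *one-sided*. The type decides which case holds, and a one-sided type determines $D(e)$.

Uniqueness of paths gives three facts.

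* **(S1)** Two columns with intersecting supports and intersecting sets $D$ lie on one path. The support of the upper one lies in a half of the lower one.
* **(S2)** A token lies in at most one fork of each one-sided type, and in at most one fork per side of each two-sided type.
* **(S3)** A fork above a two-sided fork is two-sided, with the same side.

A *module* is a set that is the support of two two-sided forks. By (S1), these forks have opposite sides. A *component* is a minimal nonempty union of heads that contains every support it meets. A *unit* is a head, a module or a component. Each of these properties is visible, by Lemma 5.

A column that meets a unit either has its support inside the unit or has the unit inside one half. For a module, this follows by applying (S1) to the column and one of the two defining forks. In particular, any two units are nested or disjoint.

Let $N$ be a unit that is not a head. Its *positions* are its maximal proper subunits, and they partition $N$. Its *frame* consists of the columns whose support lies in $N$ but not in a position. Frame columns are constant on each position.

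We treat the number $|N|$ as known. For nonempty $W\subseteq N$, the set $N$ is the only unit of that size containing $W$. So jumps from $W$ recognize $N$, the supersets of $W$ inside $N$, and the positions contained in $W$.

The two-sided forks form binary *trees*, as follows. A half that is a unit is a leaf. Any other half is the support of exactly one two-sided fork, by (S3) and the definition of a module, and that fork is a child. By (S1), a fork has at most one parent.

The trees formed by the two-sided frame forks of $N$ have positions as their leaves. A position is a leaf of at most one tree per side. A module has exactly two such trees, each containing all its positions. In any other unit, distinct trees have distinct sets of leaves.

The *address* of a node is the type of its root followed by the signs on the path to the node. The *signature* of a set $B$ is the multiset of addresses at which $B$ occurs as a half of a two-sided fork. If $W$ is a nonempty union of positions of $N$, the *view* of $W$ in a tree of $N$ is the set of addresses of the leaves contained in $W$.

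**Lemma 7.** *Signatures are visible. So is the multiset of nonempty views of $W$.*

*Proof.* For signatures, use downward induction on $|B|$. Fix a two-sided fork type $\tau$ whose supports are larger than $B$. For such a support $C$, let $g(C)$ be the address of the type-$\tau$ forks on $C$. This is the root address if $C$ is a module or has empty signature, and otherwise it is the only member of the signature of $C$. So $g(C)$ is visible. Flips of type $\tau$ do not change it.

At $(x,B)$, the increments of $h_\tau$ on $B$ and on the set of all tokens identify the type-$\tau$ forks $e$ that have $B$ as a half. They also give the sign of that half and the number $\xi_e(C)$, where $C$ is the support of $e$. At most one other type-$\tau$ support $C'$ contains $B$.

Consider the visible formal sums $\sum[g(E)]$ and $\sum h_\tau(E)[g(E)]$ over the type-$\tau$ supports $E\supseteq B$. If $C'$ does not exist, the first sum gives $g(C)$. Otherwise, the increment of the second sum gives

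$$\xi_e(C)[g(C)]+\xi_e(C')[g(C')].$$

Here $\xi_e(C')\ne\xi_e(C)$, because $C\setminus C'$ is a nonempty subset of the half opposite to $B$. Comparison with the first sum again gives $g(C)$. Counting these flips gives the signature of $B$.

For views, let $\Sigma$ be the multiset sum of the signatures of the positions in $W$. It is visible. For a view $V$ and an address $u$, put $V|u=\{z:uz\in V\}$. Let $\mathcal M_u$ be the multiset of nonempty sets $V|u$. We show that $\mathcal M_u$ is visible, by downward induction on the length of $u$.

Leaves at $u$ are counted by $\Sigma$. Every other member of $\mathcal M_u$ corresponds to a pair $(X,Y)=(V|u{+},\,V|u{-})$ at a fork with address $u$. The flips that change $\Sigma$ are exactly those of tree forks with $X\ne Y$. For such a flip, $u$ is the longest common prefix of the addresses whose multiplicities change. Moreover, $\mathcal M_{u+}$ loses $X$ and gains $Y$, empty sets being omitted. So we can count each pair with $X\ne Y$. The remaining members of $\mathcal M_{u+}$ give the pairs with $X=Y$. At root addresses we obtain the views. ∎

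The *context* of a position $p$ consists of its multiset of labels and its entry in the fork of each one-sided type whose supports are larger than $p$. The entry is $0$ if no such fork contains $p$. The *profile* of $p$ is its context together with its signature. Profiles are visible. A *family* is the set of all positions of $N$ with one profile.

**Lemma 8.** *Suppose that two positions of $N$ have the same context, and that their heads are ancestors of the same parent of some $i\in I$. Then they are leaves of one tree, whose side contains $i$. Consequently:*

*(a) An address occurs at most four times among the positions with one context.*

*(b) A family has at most two members above each parent of $i$, and at most four in all. If it has four, its signature has two distinct addresses, and each tree through a member contains exactly two members. If it has three, exactly one tree on each side contains two members.*

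*Proof.* The paths from the two positions to $i$ merge just above a fork that has the positions in opposite halves. Their contexts agree, so this fork is two-sided. This proves the first statement.

A typed head is alone in its context. For any other context, choose $i$ among the common typed descendants given by the labels. Leaves of one tree have distinct addresses, a signature has at most two addresses, and $i$ has two parents. Choosing $i$ on each side in turn gives (a) and (b). ∎

Join two trees of $N$ when they share a leaf, and call the connected classes *clusters*. A cluster is *full* if each of its leaves belongs to a family of size four.

### 5.2 Matching the Positions

In the next two lemmas, $N$ and $N'$ are units that are not heads, $S\subseteq N$, $S'\subseteq N'$, and

$$(x,N)\sim(y,N'),\qquad (x,S)\sim(y,S').\tag{3}$$

We write $W\approx W'$ for $(x,W)\sim(y,W')$. By (3), the families of $N$ and $N'$ correspond, with equal profiles and sizes.

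**Lemma 9.** *Suppose that $N$ has no full cluster. Then there is a bijection $\beta$ from the positions of $N$ to those of $N'$ such that $S\cap p\approx S'\cap\beta p$ for every position $p$, and $W\approx\beta W$ for every union $W$ of positions.*

*Proof.* The classes form an equitable partition of the disjoint union of the two cubes of subsets of $N$ and $N'$. For nonempty sets, this holds because staying inside the unit is visible. For the empty set, it follows from $N\approx N'$.

We can confine jumps further. Suppose that, in each cube, the sets in certain classes are pairwise disjoint. Since $2|Y\cap B|=|Y|+|B|-|Y\triangle B|$, the class of $Y$ determines how much of $Y$ lies in their union. Toggles inside this union are then readable. By (R3), a jump inside it is matched by a jump inside its counterpart, and likewise for jumps outside it. In particular, jumps can be confined to any family.

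Order the families so that those with at most three members come first, and so that every later family has a member sharing a tree with a member of an earlier family. This is possible because no cluster is full.

We treat the families in this order. We maintain $\beta$ on the treated positions, and a union $Z$ of treated positions, with three properties.

1. For each treated $p$, we have $S\cap p\approx S'\cap\beta p$.
2. We have $Z\cup S_0\approx\beta Z\cup S_0'$, where $S_0$ and $S_0'$ are the untreated parts of $S$ and $S'$.
3. If $Y,Y'$ lie in the untreated parts and $Z\cup Y\approx\beta Z\cup Y'$, then $W\cup Y\approx\beta W\cup Y'$ for every union $W$ of treated positions.

These hold at the start, with $Z=\emptyset$.

*Dividing the next family.* Hold $Z$ and $\beta Z$ fixed, and toggle only untreated tokens. Divide the next family into *blocks* according to the class of $Z\cup p$, and divide its counterpart according to the class of $\beta Z\cup p'$. Erasing $Z$ shows that the class of $Z\cup Y$ determines the class of $Y$. By property 2, corresponding blocks therefore have equal sizes, and jumps can be confined to a block. By property 3, the members $p$ of one block have the same class, and they have the same class of $r\cup p$ for each treated position $r$.

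*Each block has at most two members.* In a family of size three, count for each member the pairs consisting of another member and a tree shared with it. This count is visible, by Lemma 7. The three counts sum to four, by Lemma 8, so they are not all equal.

In a family of size four, choose a treated position $r$ and a tree $R$ that contains $r$ and two members. Suppose that three members $p$ give the same views of $r\cup p$. They then share equally many trees with $r$. That number is not zero, since one of the three lies in $R$. It is not two, since they do not all lie in $R$. If it is one, then two of them share the same tree with $r$. They have different addresses in that tree, so their two-element views differ. This is a contradiction.

*Treating a block.* Let $B$ be the union of the positions in a block, and let $B'$ be its counterpart. Erasing everything else gives $S\cap B\approx S'\cap B'$. By Lemma 6, the parts of these two sets in single positions have the same multiset of classes.

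Choose $p$ in the block with $|S\cap p|$ largest. Erase the marks in the other position, if there is one, and then mark all of $p$. The matching jumps first leave a largest part of $S'\cap B'$, and then fill a position $p'$ containing that part. Put $\beta p=p'$, and match the remaining positions of the two blocks. Property 1 holds for both.

After treating every block of the family, add the chosen positions to $Z$. Property 2 holds by construction. For property 3, we can change the marked part of a block from $p$ to $\emptyset$, to $B$, or to $B\setminus p$. The matching jump is forced: by size in the first two cases, and in the third because the complement is the unique farthest subset. We can thus reach any union of positions in the new family, and then apply the previous instance of property 3.

When all families have been treated, the three properties give the lemma. ∎

**Lemma 10.** *Suppose that $N$ has no full cluster, and let $\beta$ be as in Lemma 9. There is a bijection between the frames of $N$ and $N'$ that preserves types and, under $\beta$, entries.*

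*Proof.* Apply Lemma 5 to $W\approx\beta W$. The sets $W$ and $\beta W$ are the supports of equally many columns of each type, and of equally many gates of each type and sign. This matches the gates. It also matches the one-sided forks, whose entries are recorded in the contexts.

By Lemma 7, $\beta$ carries the set of leaves of each tree to the set of leaves of a tree with the same root type. Match the trees accordingly. It suffices to show that leaf addresses are preserved. The forks and their halves then correspond, and so do their types, because a fork other than a root is the only two-sided fork on its support.

Call a position *bad* if one of its addresses is not preserved. Signatures are preserved. So a bad position has distinct addresses $\alpha,\alpha'$ in two trees $R,R'$ with the same root type, and $\beta$ exchanges these addresses.

Suppose that $N$ is a module and $p$ is bad. Let $q$ have addresses $\delta\ne\delta'$ in $R,R'$. If $q$ were not bad, the views of $p\cup q$ would be $\{\alpha,\delta\}$ and $\{\alpha',\delta'\}$, while those of its image would be $\{\alpha',\delta\}$ and $\{\alpha,\delta'\}$. These multisets differ, contrary to Lemma 7. So every position with two distinct addresses is bad. Matching the two trees in the other way removes all bad positions.

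Suppose that $N$ is not a module and $p$ is bad. The roots of $R$ and $R'$ have different supports of equal size, so $R$ has a leaf $q$ outside $R'$. The set $p\cup q$ has exactly one view with two elements. For this view to be preserved, $q$ must have address $\alpha'$ in $R$, and its image must have address $\alpha$. Hence $q$ is bad, and it is the only leaf of $R$ outside $R'$.

The other tree through $q$ is not $R'$ and has the same side as $R'$, so it contains no other leaf of $R$. Applying the same argument to $q$ shows that $p$ and $q$ are the only leaves of $R$. Repeating this, we find that the cluster is a cycle of two-leaf trees in which all positions have signature $\{\alpha,\alpha'\}$. The sides alternate and the sets of leaves are distinct, so the cycle has at least four positions.

Now flip the fork of $R$ at $(x,p\cup q)$. This gives $p$ the signature $\{\alpha',\alpha'\}$ and $q$ the signature $\{\alpha,\alpha\}$. The matching flip changes both signatures, so it is the fork of the corresponding tree. It gives $\beta p$ the signature $\{\alpha,\alpha\}$ and $\beta q$ the signature $\{\alpha',\alpha'\}$. Since profiles are visible, $p$ and $q$ have the same context. The whole cycle thus lies in one family, and the cluster is full. This contradicts the hypothesis. ∎

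### 5.3 Full Clusters and the Main Theorem

We handle a full cluster by making a flip that can be undone in only one way.

**Lemma 11.** *If $N$ has a full cluster at $x$, then $N$ is a component, and it has a frame fork $e$ with two properties.*

*(a) Fewer positions lie in families of size four at $x^e$ than at $x$.*

*(b) If $(x^e)^f$ and $x$ have the same multiset of profiles on $N$ for a column $f$, then $f=e$.*

*Proof.* The positions of a module all lie above one parent of a typed individual, so its families have at most two members. Hence $N$ is a component and is not a module.

By Lemma 8, a family of size four uses every occurrence of its two addresses within its context. So changing one address of a leaf of the full cluster, while keeping its context and its other address, produces a profile that does not occur at $x$. We call such a profile *new*.

Choose a fork $e$ of the cluster whose halves are both leaves, say $p$ and $q$. At $x^e$ these two positions have new profiles, and all other profiles are unchanged. This proves (a).

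Let $f$ be as in (b). It must change both new profiles, so it is a frame fork whose support $C$ contains $p\cup q$.

If $f$ is two-sided, it belongs to the cluster, and it would give a new profile to any third position in $C$. So $C=p\cup q$. If $f\ne e$, then $C$ is a module strictly between a position and $N$, which is impossible.

Suppose that $f$ is one-sided. Let $\pi$ be the profile of $p$ at $x$, and let $\bar\pi$ be the same profile with the entry for the type of $f$ reversed. Profiles outside $C$ do not change, so we count only positions in $C$.

At $x$, exactly two of these have profile $\pi$. Indeed, for $i\in D(f)$, Lemma 8 gives exactly two members of the family above the relevant parent of $i$. The two-sided fork that separates them lies above $f$, by (S3), so both lie in $C$. At $x^e$, at most one position in $C$ has profile $\pi$.

Flipping $f$ exchanges the counts of $\pi$ and $\bar\pi$. The hypothesis therefore forces the count of $\bar\pi$ to be at most one at $x$, and two at $x^e$. But flipping $e$ can raise this count only through $q$, and then $\bar\pi$ is new, so the count rises from zero to one. This is a contradiction. ∎

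**Theorem 12 (Equivalence).** *For a non-inbred pedigree, any set $I$ of typed individuals, and inheritance vectors $x$ and $y$, the following are equivalent:*

1. *$x$ and $y$ lie in the same ensemble;*
2. *the tables of $x$ and $y$ are isomorphic;*
3. *$x$ and $y$ lie in the same orbit of $G$.*

*Proof.* Lemma 3 shows that 2 implies 3, and Section 2.3 shows that 3 implies 1.

For the remaining implication, restrict a table to a unit by keeping its tokens and the columns whose nonempty supports lie in it. We claim that, for any units satisfying (3), the restricted tables are isomorphic. We use induction on $|N|$ and, for fixed $|N|$, on the number of positions in families of size four.

If $N$ is a head, so is $N'$. Its tokens have distinct labels, and its columns are gates. The claim follows from the visibility of labels and Lemma 5.

Suppose that $N$ is not a head and has no full cluster. Take $\beta$ from Lemma 9. Induction gives an isomorphism from each position $p$ to $\beta p$. Frame columns are constant on positions, so Lemma 10 extends these isomorphisms to $N$.

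Suppose that $N$ has a full cluster. We may assume $S\ne\emptyset$, since otherwise we can replace $S,S'$ by $N,N'$ and forget the marks afterwards. Take $e$ from Lemma 11. There is a column $f$ with $(x^e,S)\sim(y^f,S')$, and a jump gives $(x^e,N)\sim(y^f,N')$. By induction, the restricted tables at $x^e$ and $y^f$ are isomorphic.

The flip of $f$ changes the multiset of profiles of the component $N'$, so $f$ is one of its columns. Flipping $f$ back restores the profiles of $y$, which are those of $x$. Profiles in a component depend only on its restricted table. By Lemma 11(b), the isomorphism therefore sends $e$ to $f$. Undoing both flips proves the claim.

Finally, let two vectors lie in one ensemble. Lemma 6 pairs their components so that (3) holds for each pair. Combine the resulting isomorphisms. Columns with empty support all have the same type and can be matched arbitrarily. The products at typed heads agree, by Lemma 4(b). ∎

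## 6 Running Times

We use two published results on vertex-colored graphs of bounded degree. Generators of the automorphism group can be computed in polynomial time (Luks [16]), and so can a canonical form (Babai and Luks [2]).

Encode the table of $x$ as a graph $\Gamma(x)$. There is a vertex for each fork, colored by its type. There is also a vertex for each set that is a head or the support of a fork. Its color records the number of gates of each type and sign with that support. For a head, the color also records its labels, its marks and, if it is typed, its marker products. Join each fork to its support and to its two halves, by edges labeled "support", "$+$" and "$-$". Two tables are isomorphic exactly when their graphs are.

Let $\Gamma_0$ be obtained by forgetting all signs, marks and marker products. It does not depend on $x$.

**Theorem 13.** *For a non-inbred pedigree, the following hold.*

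*(a) A canonical name for the ensemble of a given vector is computable in polynomial time.*

*(b) Generators of $G$ are computable in polynomial time. The group is generated by:*

* *negating the markers of a head, and exchanging the markers of a head with two branches;*
* *signed permutations of the columns with empty support;*
* *exchanging two gates with the same type and support;*
* *the isometries induced by automorphisms of $\Gamma_0$.*

*In the last two cases, signs are chosen to preserve the entries of the table.*

*(c) If there are $k$ ensembles, they can be listed in time $k\cdot\mathrm{poly}(n)$. The exact likelihood of $m$ sites can be computed with $mk\cdot\mathrm{poly}(n)$ arithmetic operations.*

*Proof.* By (S2), a set vertex of $\Gamma(x)$ or $\Gamma_0$ meets at most two edges with a given fork type and edge label. Replace it by a path with one node for each such combination, in a fixed order and colored accordingly. Attach each edge to its node. The new graph has polynomial size and degree at most four, and it has the same isomorphisms. Part (a) follows from Theorem 12 and [2].

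(b) The listed isometries preserve the isomorphism class of every table, so they lie in $G$.

Conversely, any $T\in G$ preserves readable quantities. By Lemma 4, it sends markers to markers with the same readable data, and it permutes the monomials of each sum $\sum_Lt_L$. Any two markers of one head form such a monomial. So $T$ sends heads to heads, with a constant sign on each head.

After composing with generators of the first kind, $T$ acts on the marks by a permutation of the tokens that preserves labels and heads. Lemma 5, applied at singletons, shows that it also preserves entries and types. It thus induces an automorphism of $\Gamma_0$. If that automorphism is trivial, $T$ is a product of generators of the first three kinds. Now apply [16].

(c) Search outward from one vector, keeping one representative for each canonical name and examining its $n$ neighbors. This lists the ensembles. It also gives the quotient $\bar A$ of $A$, which has at most $n$ nonzero entries per row. The sizes of the ensembles follow from $|B|\bar A_{BC}=|C|\bar A_{CB}$ and their total $2^n$.

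By (1), the quotient of $Q_\theta$ can be applied to a vector in $O(n^2k)$ operations. The emission probability at a representative is computable in polynomial time, because fixing the type of one founder allele forces the types of all alleles connected to it through typed individuals [17]. The backward algorithm then gives the likelihood. ∎

This algorithm never forms the reduced transition matrix, whose individual entries are hard to compute. The next construction is related to that of Cai, Fürer and Immerman [4].

**Theorem 14.** *Fix a rational $\theta\in(0,1/2)$. Given a non-inbred pedigree and vectors $x$ and $y$, it is #P-hard, under Turing reductions, to compute the transition probability from $x$ into the ensemble of $y$.*

*Proof.* For fixed rational $\lambda\in(0,1)$, evaluating the Ising sum $\sum_{g\in\{0,1\}^V}\lambda^{\operatorname{cut}(g)}$ of a multigraph $(V,E)$ is #P-hard [9]. Loops and vertices of degree at most one can be removed with known factors. Subdividing every edge simulates the weight $2\lambda/(1+\lambda^2)$, which is also hard. So we may assume that the graph is simple, with minimum degree at least two.

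For each edge $uv$, create four founders $F^{uv}_{ab}$, where the index $a\in\{0,1\}$ belongs to $u$ and the index $b\in\{0,1\}$ belongs to $v$. Assign their sexes by the parity of $a+b$. For each vertex $u$, each $a$ and each neighbor $v$, create a child $c^v_{ua}$ of $F^{uv}_{a0}$ and $F^{uv}_{a1}$. Let $u_a$ descend from the individuals $c^v_{ua}$ through a binary tree of matings, the same tree for both values of $a$. Give $u_0$ and $u_1$ one child. These last children are the typed individuals.

The pedigree is non-inbred. Its heads are the founders, each with one token, and every column is determined by its support. The two columns leaving $u_0$ and $u_1$ are one-sided, and an automorphism of $\Gamma_0$ must fix or exchange them. Hence the automorphisms of $\Gamma_0$ are exactly the maps

$$F^{uv}_{ab}\mapsto F^{uv}_{a+g_u,\;b+g_v},\qquad g\in\{0,1\}^V,$$

with addition modulo 2.

In both $x$ and $y$, mark the founders with $a=b$. In $x$, let the column leaving $c^v_{ua}$ point to the founder with $b=a$. In $y$, let it point to the founder with $b=0$. Set the other columns identically in $x$ and $y$, and identically in the two trees of each vertex.

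Distinct $g$ give distinct images of the table of $y$, and each image differs from the table of $x$ in exactly $2|E|$ columns. Put $s=\theta/(1-\theta)$. Summing over the two settings of the markers of a head gives a factor $1+s^2$ if its mark agrees with that in $x$, and $2s$ otherwise. The four marks of an edge all agree if $g_u=g_v$, and they all disagree otherwise. By Theorem 12, the transition probability is

$$(1-\theta)^n\,s^{2|E|}\,(1+s^2)^{4|E|}\sum_g\left(\frac{2s}{1+s^2}\right)^{4\operatorname{cut}(g)} .$$

This is a known multiple of an Ising sum with a fixed rational weight in $(0,1)$. ∎

## 7 Discussion

Without inbreeding, every merger of states that preserves the Markov and emission properties comes from an isometry, and Theorem 13 lists all the isometries. Founder reductions act on markers, chain reductions permute gates, and founder-couple reductions are automorphisms of $\Gamma_0$. Once the whole list has been used, no further merging is possible. The number of ensembles may still be exponential in $n$, but the likelihood calculation now costs only a polynomial factor more than that number per site.

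Theorem 2 shows that some hypothesis on the pedigree is needed. In that example, every isometry preserves the relative phase of two transmitted alleles, yet there are states from which no later observation depends on this phase. The example relies on an individual receiving both alleles directly from one parent.

Whether the equivalence holds for all inbred pedigrees with two sexes remains open. Our proof uses the uniqueness of paths throughout, beginning with the fact that a top edge belongs to only one line of its pair, so that case needs a different description of the states.

## References

1. V. Arvind, J. Köbler, G. Rattan and O. Verbitsky. Graph isomorphism, color refinement, and compactness. arXiv:1502.01255, 2015.
2. L. Babai and E. M. Luks. Canonical labeling of graphs. *Proc. 15th ACM Symposium on Theory of Computing*, 171–183, 1983.
3. S. Browning and B. L. Browning. On reducing the statespace of hidden Markov models for the identity by descent process. *Theor. Popul. Biol.* 62:1–8, 2002.
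4. J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12:389–410, 1992.
5. K. P. Donnelly. The probability that related individuals share some section of genome identical by descent. *Theor. Popul. Biol.* 23:34–63, 1983.
6. D. Geiger, C. Meek and Y. Wexler. Speeding up HMM algorithms for genetic linkage analysis via chain reductions of the state space. *Bioinformatics* 25:i196–i203, 2009.
7. D. F. Gudbjartsson, K. Jonasson, M. L. Frigge and A. Kong. Allegro, a new computer program for multipoint linkage analysis. *Nat. Genet.* 25:12–13, 2000.
8. C. Godsil and G. Royle. *Algebraic Graph Theory*. Springer, 2001. (Background on equitable partitions.)
9. F. Jaeger, D. L. Vertigan and D. J. A. Welsh. On the computational complexity of the Jones and Tutte polynomials. *Math. Proc. Cambridge Philos. Soc.* 108:35–53, 1990.
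10. P. J. Kelly. A congruence theorem for trees. *Pacific J. Math.* 7:961–968, 1957.
11. B. Kirkpatrick. Non-identifiable pedigrees and a Bayesian solution. *Proc. ISBRA*, 139–152, 2012. arXiv:1602.08183.
12. B. Kirkpatrick and K. Kirkpatrick. Optimal state-space reduction for exact calculation on pedigree hidden Markov models. arXiv:1202.2468, 2012.
13. D. S. Krotov. Equitable [[2,10],[6,6]]-partitions of the 12-cube. arXiv:2012.00038, 2020.
14. L. Kruglyak, M. J. Daly, M. P. Reeve-Daly and E. S. Lander. Parametric and nonparametric linkage analysis: a unified multipoint approach. *Am. J. Hum. Genet.* 58:1347–1363, 1996.
15. E. S. Lander and P. Green. Construction of multilocus genetic linkage maps in humans. *Proc. Natl. Acad. Sci. USA* 84:2363–2367, 1987.
16. E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. System Sci.* 25:42–65, 1982.
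17. E. Sobel and K. Lange. Descent graphs in pedigree analysis: applications to haplotyping, location scores, and marker-sharing statistics. *Am. J. Hum. Genet.* 58:1323–1337, 1996.
18. S. Wright. Coefficients of inbreeding and relationship. *Am. Nat.* 56:330–338, 1922.
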